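\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Optimal and Accelerated Safe Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe adaptive sampling, introduced by Stich, Raj and Jaggi, selects coordinates from lower and upper bounds on the gradient. Their distribution is the best one for unbiased updates. We show that unbiasedness can cost a factor of order $n$, the dimension, and we remove this loss. From the same bounds we obtain a closed-form sampling that (i) has the best one-step guarantee among \emph{all} first-order steps, even those that read the full gradient, (ii) can be drawn from without sorting or normalization, and (iii) can be accelerated. Up to a factor of two, the accelerated complexity bound never exceeds that of safe sampling or that of accelerated coordinate descent with the best fixed sampling. It can be $\Omega(n)$ times smaller than both at once. We also show that one sampling can serve a large family of norms at the sharp price $(1+o(1))\ln n/\ln\ln n$. For stochastic gradient descent, we obtain the best competitive ratio permitted by the bounds up to a factor $O(\log n)$.
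\end{abstract}

\section{Introduction}

Coordinate descent (CD) and stochastic gradient descent (SGD) make large learning problems tractable by touching one variable or one data point at a time. The rule that selects this index has a strong effect on the running time. Fixed distributions are well understood. For a $\mu$-strongly convex function with coordinate smoothness constants $L_i$, CD with probabilities proportional to $L_i$ needs $O(\sum_i L_i/\mu)$ partial derivatives per digit of accuracy~\cite{Nes}. Accelerated CD with probabilities proportional to $\sqrt{L_i}$ needs $O(\sum_i\sqrt{L_i/\mu})$, the best known bound for fixed sampling in these parameters~\cite{AQRY,NS,HR}.

Rules that use the current gradient can be much faster~\cite{Nut,ZZ}, but the gradient is usually too expensive to compute. It has therefore been replaced by upper bounds~\cite{ZZ,KF}, by bandit estimates~\cite{BKL,STC}, and by two-sided bounds~\cite{ASCD,SRJ}. The work closest to ours is that of Stich, Raj and Jaggi~\cite{SRJ}. Given an interval for the magnitude of each partial derivative, they compute a minimax distribution, which replaces $\sum_iL_i$ in the rate by a number $v\le\sum_iL_i$.

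Their theorem has three limitations. It optimizes only over unbiased updates, and only for the Euclidean norm. It is not accelerated, so its rate loses to accelerated fixed sampling when $\mu$ is small. And it spends $O(n\log n)$ time on every sample. Later accelerated methods with greedy steps~\cite{LFM,Loc} need the steepest coordinate, and their worst-case rates are those of random selection.

\paragraph{Our contributions.} We keep the information model of~\cite{SRJ} and address all three points. In particular, we
\begin{enumerate}[(1)]
\item find the best constant $w$ that any first-order step can guarantee, and attain it with one partial derivative. It satisfies $w\le v$, and for equal $L_i$ the largest possible ratio $v/w$ is exactly $(1+\sqrt n)^2/4$ (Theorem~\ref{thm:main});
\item accelerate the scheme, and show that it can gain a factor $\Omega(n)$ over an entire run (Theorem~\ref{thm:acc} and Example~\ref{ex:run});
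\item determine, with sharp leading constants, the price of not knowing the criterion by which a sampling is judged. One of these results also covers SGD (Section~\ref{sec:ratio});
\item implement the schemes for generalized linear models with constant overhead per draw (Section~\ref{sec:bounds}).
\end{enumerate}

\paragraph{Notation.} Let $n\ge2$. The function $f\colon\R^n\to\R$ is convex and differentiable, and $|\nabla_if(x+\eta e_i)-\nabla_if(x)|\le L_i|\eta|$ with $L_i>0$. A minimizer is denoted by $x^\star$ and its value by $f^\star$. We put
\[
T=\sum_iL_i,\qquad S=\sum_i\sqrt{L_i},\qquad L_{\min}=\min_iL_i,\qquad H_n=\sum_{i=1}^n\frac1i .
\]
For a vector $y$ and $G\subseteq[n]$, let $y(G)=\sum_{i\in G}y_i$, and let $y_G$ be $y$ with the entries outside $G$ set to zero. Absolute values, squares and maxima of vectors are entrywise. A \emph{sampling} is a probability vector on $[n]$. A \emph{box} is a nonempty set $C=\{c\in\R^n:\ell\le c\le u\}$ with $\ell\ge0$, where $u_i=\infty$ is allowed. It is \emph{safe at $x$} if $|\nabla f(x)|\in C$. Statements about a single box assume $u\ne0$, since otherwise $x$ is optimal. Suprema over $C$ omit $c=0$. We use $0/0=0$, and $a/0=\infty$ for $a>0$.

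\section{Coordinate Selection with Full Information}

The cost of unbiasedness is already visible when $g=\nabla f(x)$ is known. We compare two ways of moving along a coordinate $i\sim p$. They are governed by
\[
P(p,c)=\sum_i\frac{p_ic_i^2}{L_i}\qquad\text{and}\qquad V(p,c)=\sum_i\frac{L_ic_i^2}{p_i}.
\]
By smoothness, the \emph{plain step} $x^+=x-g_ie_i/L_i$ decreases $f$ by at least $g_i^2/(2L_i)$. Hence
\begin{equation}\label{eq:plain}
\E f(x^+)\le f(x)-\tfrac12P(p,g).
\end{equation}
The \emph{unbiased step} $x^+=x-\gamma g_ie_i/p_i$ used in~\cite{SRJ} satisfies $\E f(x^+)\le f(x)-\gamma\norm g_2^2+\frac{\gamma^2}2V(p,g)$. We express both guarantees in the form
\begin{equation}\label{eq:const}
\E f(x^+)\le f(x)-\frac{\norm{\nabla f(x)}_2^2}{2a}
\end{equation}
and call $a$ the \emph{constant} of the step. If $f$ is $\mu$-strongly convex, then $\norm{\nabla f}_2^2\ge2\mu(f-f^\star)$, so the step contracts the expected error by the factor $1-\mu/a$.

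For $c=|g|\ne0$, the best unbiased step~\cite{SRJ} and the best plain step, which is the Gauss--Southwell--Lipschitz rule~\cite{Nut}, have the respective constants
\[
v(c)=\frac{\big(\sum_i\sqrt{L_i}\,c_i\big)^2}{\norm c_2^2},\qquad
w(c)=\frac{\norm c_2^2}{\max_ic_i^2/L_i}.
\]

\begin{lemma}\label{lem:gap}
Let $\theta=\frac12\big(1+\sqrt{T/L_{\min}}\big)$. Then $w(c)\le v(c)\le\theta^2w(c)$. The first inequality is strict unless all nonzero $c_i/\sqrt{L_i}$ are equal. For every $L$, the second is an equality for some $c$.
\end{lemma}

\paragraph{Efficiency gain.} The lemma is proved in Appendix~\ref{app:step}. As $\theta^2>n/4$, an unbiased step can forfeit almost all the value of the gradient information. The plain step avoids this loss, but it appears to need the steepest coordinate, which a box does not identify. We show next that this does not matter for the worst case over a box.

\section{Optimal Safe Sampling with Limited Information}

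\subsection{An Optimization Formulation for the Whole Step}

A \emph{first-order step} is a random point $x^+\in\R^n$ whose law depends only on $x$, $L$, $C$, $f(x)$ and $\nabla f(x)$. It may read the entire gradient and change every coordinate. It \emph{has constant $a$ on $C$} if~\eqref{eq:const} holds for every $f$ for which $C$ is safe at $x$. We ask for the smallest such $a$. For unbiased coordinate steps, the following is known.

\begin{theorem}[{\cite[Theorems 3.2 and 3.4, Lemma B.1]{SRJ}}]\label{thm:srj}
For every box,
\[
v:=\min_p\,\sup_{c\in C}\frac{V(p,c)}{\norm c_2^2}=\sup_{c\in C}v(c)\in[L_{\min},T].
\]
A minimizer can be computed in time $O(n\log n)$. With this sampling and $\gamma=1/v$, the unbiased step has constant $v$ on $C$.
\end{theorem}

\paragraph{Redirected sampling.} Let the \emph{anchor} $i^\star$ be an index that maximizes $\ell_i/\sqrt{L_i}$, and let $\tau$ be the maximal value. Define
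\begin{equation}\label{eq:r}
r_j=\min\Big\{1,\frac{u_j}{\tau\sqrt{L_j}}\Big\},\qquad
\iota(j)=\begin{cases}j&\text{if }r_j=1,\\ i^\star&\text{if }r_j<1,\end{cases}\qquad
w=\sum_jr_j^2L_j=\sum_j\min\Big\{L_j,\frac{u_j^2}{\tau^2}\Big\}.
\end{equation}
When $r_j<1$, the bounds certify that the anchor is at least as useful as $j$. We then draw $j$ less often, and move along the anchor when we do draw it.

\begin{quote}
\textbf{Algorithm 1 (one iteration).} Take a box that is safe at $x$. Draw $j$ with probability $r_j^2L_j/w$. Take the plain step along $\iota(j)$.
\end{quote}
We write $p^\star$ for the distribution of $\iota(j)$.

\subsection{Redirected Sampling and its Properties}

\begin{lemma}\label{lem:key}
For all $c\in C$ and $j\in[n]$ we have $c_j^2/L_j\le r_j^2\,c_{\iota(j)}^2/L_{\iota(j)}$.
\end{lemma}
\begin{proof}
For $r_j=1$ this is an identity. For $r_j<1$ we have $u_j=r_j\tau\sqrt{L_j}$, also when $\tau=0$. Thus $c_j/\sqrt{L_j}\le r_j\tau\le r_jc_{i^\star}/\sqrt{L_{i^\star}}$.
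\end{proof}

\begin{theorem}\label{thm:main}
For all $L$ and every box $C$:
\begin{enumerate}[(i)]
\item $P(p^\star,c)\ge\norm c_2^2/w$ for all $c\in C$. Hence Algorithm~1 has constant $w$ on $C$.
\item No first-order step has a constant smaller than $w$ on $C$, even if $f$ is restricted to strongly convex quadratics.
\item $L_{\min}\le w\le v\le\theta^2w$, and for every $L$ some box has $v=\theta^2w$. Moreover, $w<v$ whenever $v<\sum_{i:u_i>0}L_i$.
\item $p^\star$ and $w$ can be computed in time $O(n)$. Given the anchor, $\tau$, and constant-time access to $u$, a sample from $p^\star$ can also be drawn in expected time $O(T/w)$, after preprocessing $L$ once in time $O(n)$.
\end{enumerate}
\end{theorem}

By (iii), the improvement is strict on every box on which Theorem~\ref{thm:srj} gains more than is gained by discarding coordinates known to vanish.

\begin{proof}
(i) By Lemma~\ref{lem:key},
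\[
P(p^\star,c)=\sum_j\frac{r_j^2L_j}{w}\cdot\frac{c_{\iota(j)}^2}{L_{\iota(j)}}\ge\frac1w\sum_jc_j^2 .
\]
Now apply~\eqref{eq:plain}.

For (ii) and (iii) we identify the least favorable gradient. Put $\hat\tau=\tau$ if $\tau>0$. If $\tau=0$, choose $\hat\tau>0$ with $\hat\tau\sqrt{L_i}\le u_i$ whenever $u_i>0$. In both cases
\begin{equation}\label{eq:chat}
\hat c_i:=\hat\tau r_i\sqrt{L_i}=\min\{u_i,\hat\tau\sqrt{L_i}\}
\end{equation}
defines a point of $C$, and $\max_ir_i=1$. Therefore $w(\hat c)=w\ge L_{\min}$. Appendix~\ref{app:step} proves (ii) using quadratics with gradient $\hat c$.

(iii) Since $\max_ic_i^2/L_i\ge P(p^\star,c)$, part (i) gives $w(c)\le w$ on $C$. Thus $w=\max_{c\in C}w(c)$, and the inequalities follow from Lemma~\ref{lem:gap} and Theorem~\ref{thm:srj}. The extremal vector of Lemma~\ref{lem:gap} gives a one-point box with $v=\theta^2w$. If $w=v$, then $w(\hat c)=v(\hat c)$, so every $r_i$ is $0$ or $1$. As $r_i=0$ exactly when $u_i=0$, this yields $v=\sum_{i:u_i>0}L_i$.

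(iv) The first claim is clear from~\eqref{eq:r}. For the second, draw $j$ with probability $L_j/T$ in constant time by the alias method~\cite{Vose}, and accept it with probability $r_j^2$. A draw is accepted with probability $w/T$, and the accepted index has the required law.
\end{proof}

Comparing upper with lower bounds to exclude coordinates is the idea of approximate steepest CD~\cite{ASCD}. The rule analyzed there, for equal $L_i$, samples uniformly from a smallest set $I$ with $u_i^2<|I|^{-1}\sum_{j\in I}\ell_j^2$ for all $i\notin I$. Redirection can improve on both earlier rules on the same box.

\begin{example}
Let $L_i=1$, $\ell=e_1$, $u_1=1$, and $u_j^2=1/(j-1)$ for $j\ge2$. Then $w=1+H_{n-1}$, whereas $v\ge v(u)\ge n/w$. A set $I$ of size $m<n$ misses some $i\le m+1$, and $u_i^2\ge1/m$. So the rule above keeps all coordinates and has constant $n$.
\end{example}

\subsection{Acceleration}

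In an accelerated method the momentum depends on the sampling. An adaptive sampling depends on bounds at the extrapolated point, and this point depends on the momentum. We break the circle by fixing the momentum in advance and letting the bounds decide whether a round evaluates any derivative.

The underlying scheme and its potential function are those of accelerated CD~\cite{AQRY,NS}. Using different coordinates for the two sequences is due to~\cite{LFM,Loc}. Skipping updates on the basis of safe bounds appears in~\cite{JG}, for updates that are provably zero. The reweighting in case (b) below is familiar from gradient sparsification~\cite{WWLZ}. What we add is that occasional steps along the anchor pay for both the variance and the bias caused by skipping.

\begin{quote}
\textbf{Algorithm 2.} Let $f$ be $\mu$-strongly convex, choose $\nu\in(0,\mu]$, and put
\[
z^0=x^0,\qquad \pi_j=\frac{\sqrt{L_j}}S,\qquad\alpha=\frac{\sqrt\nu}S,\qquad\beta=\frac{\alpha\mu}{(1-\alpha)\nu+\alpha\mu}.
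\]
In round $k=0,1,\dots$:
\begin{enumerate}[1.]
\item Solve $y=(1-\alpha)x^k+\alpha\bar z$ and $\bar z=(1-\beta)z^k+\beta y$. Take a box that is safe at $y$, with $r$ and $\iota$ as in~\eqref{eq:r}. Write $g=\nabla f(y)$; its entries are evaluated only when used.
\item Set $x^{k+1}=y$ and $\hat g=0$ by default. Draw $j\sim\pi$. Let $\eta_j=r_j^2\sqrt{\nu L_j}/(\mu-\nu)$ if $\nu<\mu$, and $\eta_j=\infty$ if $\nu=\mu$.
\item Act according to the smallest of $1$, $2r_j$ and $\eta_j$, preferring the earlier one in a tie.
\begin{enumerate}[(a)]
\item If it is $1$: let $x^{k+1}$ be the plain step from $y$ along $j$, and put $\hat g=g_je_j/\pi_j$.
\item If it is $2r_j$: with probability $r_j$, let $x^{k+1}$ be the plain step from $y$ along $\iota(j)$ and put $\hat g=g_je_j/(\pi_jr_j)$.
\item If it is $\eta_j$: with probability $\eta_j$, let $x^{k+1}$ be the plain step from $y$ along $\iota(j)$.
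\end{enumerate}
\item Set $z^{k+1}=\bar z-(\alpha/\nu)\hat g$.
\end{enumerate}
\end{quote}
Since $\mu\le L_{\min}$, we have $\alpha\le1/n$ and $\beta<1$, so step~1 has a unique solution. The role of $v/\mu$ is now played by
\[
h_\nu(C)=\sum_{j=1}^n\min\bigg\{\sqrt{\frac{L_j}\nu},\ \ 2r_j\sqrt{\frac{L_j}\nu},\ \ \frac{r_j^2L_j}{\mu-\nu}\bigg\},
\]
where the third entry is omitted if $\nu=\mu$.

\begin{theorem}\label{thm:acc}
Let $C_k$ be the box of round $k$, which may depend on all earlier rounds. Then
\[
\E f(x^K)-f^\star\le2\big(1-\sqrt\nu/S\big)^K\big(f(x^0)-f^\star\big).
\]
For $\varepsilon\in(0,1)$ and $K=\lceil\alpha^{-1}\ln(2/\varepsilon)\rceil$, the right side is at most $\varepsilon(f(x^0)-f^\star)$, and the expected number of evaluated partial derivatives is at most
\[
\bar h\,\Big(1+\ln\frac2\varepsilon\Big),\qquad\text{where }\ \bar h=\frac1K\sum_{k<K}\E\,h_\nu(C_k).
\]
On every box, $h_\mu\le S/\sqrt\mu$ and $h_{\mu/2}\le\min\{\sqrt2\,S/\sqrt\mu,\ 2w/\mu\}$.
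\end{theorem}

\begin{proof}
Condition on the past and on $C_k$. Let $D$ be the set of indices that fall under case (c). Then $\E\hat g=g-g_D$, where we use that $r_j=0$ implies $g_j=0$. We claim that
\begin{equation}\label{eq:pay}
f(y)-\E f(x^{k+1})\ge\frac{\alpha^2}{2\nu}\E\norm{\hat g}_2^2+\frac{\alpha}{2(\mu-\nu)}\norm{g_D}_2^2 .
\end{equation}
If $\nu=\mu$, then $D=\emptyset$ and the last term is absent. Put $G_j=g_{\iota(j)}^2/L_{\iota(j)}$. We use $\alpha^2/\nu=S^{-2}=\pi_j^2/L_j$ and Lemma~\ref{lem:key}. In the three cases, index $j$ contributes the following to twice the right side of~\eqref{eq:pay}:
\[
\text{(a) }\ \frac{\pi_jg_j^2}{L_j},\qquad
\text{(b) }\ \frac{\pi_jg_j^2}{r_jL_j}\le\pi_jr_jG_j,\qquad
\text{(c) }\ \frac{\alpha g_j^2}{\mu-\nu}\le\frac{\alpha r_j^2L_jG_j}{\mu-\nu}=\pi_j\eta_jG_j .
\]
In each case the last expression is a lower bound on the contribution of $j$ to twice the left side. This proves~\eqref{eq:pay}.

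Let $\Phi_k=f(x^k)-f^\star+\frac\nu2\norm{z^k-x^\star}_2^2$. In Appendix~\ref{app:acc} we deduce from~\eqref{eq:pay} that $\E\Phi_{k+1}\le(1-\alpha)\Phi_k$. Strong convexity gives $\Phi_0\le2(f(x^0)-f^\star)$, and the rate follows.

Given $j$, the round evaluates $\min\{1,2r_j,\eta_j\}$ partial derivatives in expectation. Since $\pi_j=\alpha\sqrt{L_j/\nu}$, the average over $j$ is $\alpha h_\nu(C_k)$. Sum over $k$ and use $\alpha K\le1+\ln(2/\varepsilon)$. The bounds on $h_\nu$ follow by taking the first entry of every minimum, or the third.
\end{proof}

\begin{remark}\label{rem:convex}
Without strong convexity, omit case (c) and use $\alpha=2/(k+2)$, $\nu=\alpha^2S^2$ and $\beta=0$ in round $k$. Then $\E f(x^K)-f^\star\le2S^2\norm{x^0-x^\star}_2^2/(K+1)^2$, and a round evaluates $\sum_j\pi_j\min\{1,2r_j\}\le1$ partial derivatives in expectation. See Appendix~\ref{app:acc}.
\end{remark}

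So far we have compared guarantees on a common box. The gain can also persist along entire runs, and it is not an artifact of the analysis in~\cite{SRJ}.

\begin{example}\label{ex:run}
Let $n\ge6$, $0<\mu\le1$, $f(x)=\frac12\norm x_2^2-(1-\mu)x_1x_2$ and $x^0=e_1+e_2$. Let the bounds be exact on the first two coordinates and equal to $[0,\delta\norm{\nabla f}_\infty]$ on the others. The numbers of partial derivatives per digit of accuracy are as follows (Appendix~\ref{app:acc}).
\begin{enumerate}[(i)]
\item For $\delta=n^{-1/2}$, Algorithm~1 uses $O(1/\mu)$, while the method of Theorem~\ref{thm:srj} needs $\Omega(n/\mu)$.
\item For $\delta=\mu^{1/4}n^{-1/2}$, Algorithm~2 with $\nu=\mu/2$ uses $O(1/\sqrt\mu)$ in expectation, while the method of Theorem~\ref{thm:srj} needs $\Omega(n/\sqrt\mu)$. The bound for accelerated fixed sampling is also of order $n/\sqrt\mu$.
\end{enumerate}
\end{example}

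\section{Competitive Ratios}\label{sec:ratio}

\subsection{Coordinate Descent: One Sampling for Many Norms}

The Euclidean norm in~\eqref{eq:const} is a choice. The analysis of steepest CD, for instance, uses $\norm{\nabla f}_\infty$~\cite{Nut}. Call a norm \emph{symmetric} if it is invariant under permutations and sign changes. For a symmetric norm $N$ with $N(e_1)=1$, put $\norm g_N=\sqrt{N(g^2)}$. This family contains the $\ell_q$-norms for $2\le q\le\infty$ and the Euclidean norm of the $k$ largest entries. Define
\[
W_N(p)=\sup_{c\in C}\frac{\norm c_N^2}{P(p,c)},\qquad W_N^\star=\inf_pW_N(p).
\]
If $f$ is $\mu_N$-strongly convex in the norm dual to $\norm\cdot_N$, then by~\eqref{eq:plain} a plain step contracts the expected error by $1-\mu_N/W_N(p)$.

The most favorable $N$ is usually unknown, and the wrong choice is costly. For $L_i=1$, $\ell=e_1$ and $u=(1,2,\dots,2)$, the sampling $p^\star$ is uniform. For the maximum norm it has $W_N(p^\star)=n$, whereas $W_N(e_1)=4$. A single sampling can nevertheless come close to all the optima.

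\begin{theorem}\label{thm:norms}
As $n\to\infty$, the following hold with $o(1)$ depending only on $n$.
\begin{enumerate}[(i)]
\item For all $L$ and every box, one can compute in time $O(n\log n)$ a sampling $p^\circ$ such that
\[
W_N(p^\circ)\le(1+o(1))\frac{\ln n}{\ln\ln n}\,W_N^\star\qquad\text{for all }N.
\]
\item For $L_i=1$, there is a box on which every sampling $p$ has $W_N(p)\ge(1-o(1))\frac{\ln n}{\ln\ln n}W_N^\star$ for some $N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:norms}. The sampling mixes the anchor with $L_i$-based samplings on coarse level sets of $u$. The question is modeled on all-norm approximation in scheduling~\cite{AERW}, and level sets are a standard tool for symmetric norms~\cite{BBCKY}. Since $P$ is linear in $p$, the mixture $(p^\star+p^\circ)/2$ has the guarantees of both samplings up to a factor of two.

\subsection{SGD, and Sampling from Upper Bounds Alone}

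Now let $L_i=1$. For CD this is a rescaling of the variables. For SGD on $\frac1n\sum_if_i$, the box contains the vector with entries $c_i=\norm{\nabla f_i(x)}_2$, and $V(p,c)/n^2$ is the second moment of the usual unbiased gradient estimate.

If $\ell=0$ and $u>0$, then $v=w=n$, so the Euclidean criterion makes no use of the upper bounds. Other criteria do. Order the indices so that $u_1\ge\dots\ge u_n$, and put $p^{\rm rk}_i=1/(iH_n)$. Such rank-based samplings are used as heuristics in experience replay~\cite{SQAS}. This one competes with every guarantee that does not depend on the labeling of the coordinates.

\begin{theorem}\label{thm:rank}
\begin{enumerate}[(i)]
\item Let $\ell=0$, let $q$ be a sampling, and let $B\colon\R^n_{\ge0}\to[0,\infty]$ be permutation invariant. With all inequalities understood on all of $C$,
\[
P(q,\cdot)\ge B\ \Rightarrow\ P(p^{\rm rk},\cdot)\ge B/H_n,\qquad
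V(q,\cdot)\le B\ \Rightarrow\ V(p^{\rm rk},\cdot)\le H_nB .
\]
If $\infty>u_1>\dots>u_n>0$, every other sampling needs a factor larger than $H_n$ in each implication.
\item For every $\ell$ and every symmetric norm,
\[
\sup_{c\in C}\frac{V(p^{\rm rk},c)}{\norm c^2}\le4H_n\,\inf_q\,\sup_{c\in C}\frac{V(q,c)}{\norm c^2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rank}. For the $\ell_1$-norm, the supremum in (ii) is the competitive ratio studied in~\cite{SRJ}. The sampling of Theorem~\ref{thm:srj} can miss its optimal value by a factor $n/2$. Indeed, let $\ell=(1,\dots,1)$ and $u=(\infty,1,\dots,1)$. Only the uniform sampling has $V(p,\ell)\le n\norm\ell_2^2$, so it is the minimax sampling. Its competitive ratio is $n$, as $c_1\to\infty$ shows. In contrast, $q_1=\frac12$ and $q_i=\frac1{2(n-1)}$ for $i\ge2$ give $V(q,c)=2c_1^2+2(n-1)^2\le2\norm c_1^2$.

\section{Example Bounds and Running Time}\label{sec:bounds}

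\paragraph{Generalized linear models.} Let $f(x)=\phi(Ax)$, where $A\in\R^{d\times n}$ has columns $A_j$, and $\nabla\phi$ is $1$-Lipschitz and computable in time $O(d)$. We may take $L_j=\norm{A_j}_2^2$. As in~\cite{JG}, we use a reference point $\tilde x$ with known gradient $\tilde g$. With $R=\norm{A(y-\tilde x)}_2$, Cauchy--Schwarz shows that
\[
\ell_j=\max\{0,|\tilde g_j|-\sqrt{L_j}R\},\qquad u_j=|\tilde g_j|+\sqrt{L_j}R
\]
are safe at $y$. An index maximizing $|\tilde g_j|/\sqrt{L_j}$ remains an anchor until $\tilde x$ changes. Given $R$, each $r_j$ therefore costs $O(1)$. Renewing $\tilde x$ after every $n$ evaluated derivatives changes the total cost by a constant factor.

\paragraph{Computational complexity.} Implement Algorithm~1 by rejection, as in Theorem~\ref{thm:main}(iv). Averaged over acceptance and rejection, a draw decreases $f$ by at least $\frac wT\cdot\frac{\norm g_2^2}{2w}=\frac{\norm g_2^2}{2T}$. The number of draws thus obeys the iteration bound of fixed $L_i$-based sampling. A rejected draw costs $O(1)$, and an accepted one costs $O(d)$.

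For Algorithm~2 we use the representation of Lee and Sidford~\cite{LS}. Store the $n\times2$ matrix $(x^k-\tilde x,\,z^k-\tilde x)$ as $XM$ with $M\in\R^{2\times2}$, together with $AX$ and its Gram matrix. Step~1 multiplies $M$ by a matrix of determinant $(1-\alpha)(1-\beta)/(1-\alpha\beta)\ne0$, and $R$ is read from $M$ and the Gram matrix. A coordinate update changes one row of $X$ and costs $O(d)$. Hence $K$ rounds with $m$ evaluated derivatives take $O(nd+K+md)$ exact arithmetic operations, and $\E m\le K$. Even if the bounds are useless, the expected overhead over fixed sampling is only a constant factor and one initial gradient.

\section{Conclusion}

The best Euclidean one-step guarantee available from safe bounds is the clipped trace $w=\sum_j\min\{L_j,u_j^2/\tau^2\}$, and one partial derivative suffices to attain it. The inequality behind this fact also allows accelerated CD to skip derivative evaluations while keeping its rate.

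As in~\cite{SRJ}, the gain depends on the quality of the bounds. Cauchy--Schwarz bounds can quickly become uninformative (see also~\cite{STC}), and we make no empirical claims. Our optimality statements concern single steps. Whether $h_\nu$ is optimal over an entire run remains open.

\appendix

\section{Efficiency of a Single Step}\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Scale $c$ so that the numbers $t_i=c_i/\sqrt{L_i}$ have maximum $t_j=1$. Then
\[
w(c)=\sum_iL_it_i^2,\qquad\frac{v(c)}{w(c)}=\bigg(\frac{\sum_iL_it_i}{\sum_iL_it_i^2}\bigg)^2 .
\]
The first inequality and its equality case follow from $t_i\ge t_i^2$. For the second, use $t-\theta t^2\le1/(4\theta)$ and $4\theta(\theta-1)=T/L_{\min}-1$:
\[
\sum_iL_i(t_i-\theta t_i^2)\le L_j(1-\theta)+\frac{T-L_j}{4\theta}=\frac T{4\theta}\Big(1-\frac{L_j}{L_{\min}}\Big)\le0 .
\]
Equality holds if $L_j=L_{\min}$ and $t_i=1/(2\theta)$ for all $i\ne j$.
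\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Translate so that $x=0$, and take $\hat c$ from~\eqref{eq:chat}. For $\varepsilon\in(0,1)$ and $\sigma\in\{-1,1\}^n$, let
\[
f_\sigma(y)=\ip{\hat c,y}+\frac{1-\varepsilon}2\Big(\sum_i\sigma_i\sqrt{L_i}\,y_i\Big)^2+\frac\varepsilon2\sum_iL_iy_i^2 .
\]
These quadratics are strongly convex and have coordinate constants $L_i$. They share the value $0$ and the gradient $\hat c$ at the origin. A first-order step therefore has the same law for all $\sigma$.

If $\E\norm{x^+}_2=\infty$, then $\E f_\sigma(x^+)=\infty$ and~\eqref{eq:const} fails for every $a$. Otherwise let $\bar x=\E x^+$, choose $\sigma$ with $\sigma_i\bar x_i=|\bar x_i|$, and put $t=\sum_i\sqrt{L_i}|\bar x_i|$. By Jensen's inequality and $\hat c_i\le\hat\tau\sqrt{L_i}$,
\[
\E f_\sigma(x^+)\ge f_\sigma(\bar x)\ge-\hat\tau t+\frac{1-\varepsilon}2t^2\ge-\frac{\hat\tau^2}{2(1-\varepsilon)}=-\frac{\norm{\hat c}_2^2}{2(1-\varepsilon)w}.
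\]
So the constant of the step is at least $(1-\varepsilon)w$. Let $\varepsilon\to0$.
\end{proof}

\section{Acceleration}\label{app:acc}

\begin{proof}[End of the proof of Theorem~\ref{thm:acc}]
Expectations are conditional as before. Step~4 of the algorithm gives
\[
\frac\nu2\E\norm{z^{k+1}-x^\star}_2^2=\frac\nu2\norm{\bar z-x^\star}_2^2-\alpha\ip{g-g_D,\bar z-x^\star}+\frac{\alpha^2}{2\nu}\E\norm{\hat g}_2^2 .
\]
If $\nu<\mu$, we bound the bias by
\[
\alpha\ip{g_D,\bar z-x^\star}\le\frac{\alpha}{2(\mu-\nu)}\norm{g_D}_2^2+\frac{\alpha(\mu-\nu)}2\norm{\bar z-x^\star}_2^2 .
\]
If $\nu=\mu$, then $g_D=0$. In both cases,~\eqref{eq:pay} yields
\begin{equation}\label{eq:mid}
\E\Phi_{k+1}\le f(y)-f^\star-\alpha\ip{g,\bar z-x^\star}+\frac{(1-\alpha)\nu+\alpha\mu}2\norm{\bar z-x^\star}_2^2 .
\end{equation}
Since $\alpha\bar z=y-(1-\alpha)x^k$, convexity and strong convexity give
\begin{align*}
-\alpha\ip{g,\bar z-x^\star}&=(1-\alpha)\ip{g,x^k-y}+\alpha\ip{g,x^\star-y}\\
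&\le(1-\alpha)f(x^k)+\alpha f^\star-f(y)-\frac{\alpha\mu}2\norm{y-x^\star}_2^2 .
\end{align*}
By the choice of $\beta$ and convexity of the squared norm, the last term of~\eqref{eq:mid} is at most
\[
\frac{(1-\alpha)\nu}2\norm{z^k-x^\star}_2^2+\frac{\alpha\mu}2\norm{y-x^\star}_2^2 .
\]
Substituting both estimates into~\eqref{eq:mid} gives $\E\Phi_{k+1}\le(1-\alpha)\Phi_k$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:convex}]
Write $\alpha_k=2/(k+2)$. Now $D=\emptyset$ and $\bar z=z^k$. The identity $\alpha^2/\nu=S^{-2}$ still holds, and so does~\eqref{eq:pay} without its last term. Expanding $\norm{z^{k+1}-x^\star}_2^2$ and using convexity as above, we obtain
\[
\E\Big[\frac{f(x^{k+1})-f^\star}{\alpha_k^2}+\frac{S^2}2\norm{z^{k+1}-x^\star}_2^2\Big]\le\frac{1-\alpha_k}{\alpha_k^2}\big(f(x^k)-f^\star\big)+\frac{S^2}2\norm{z^k-x^\star}_2^2 .
\]
These inequalities telescope because $\alpha_0=1$ and $(1-\alpha_k)/\alpha_k^2\le\alpha_{k-1}^{-2}$. Derivatives are counted as in Theorem~\ref{thm:acc}.
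\end{proof}

\begin{proof}[Proof of Example~\ref{ex:run}]
Here $L_i=1$ and $f^\star=0$. The smallest eigenvalue of the Hessian is $\mu$, with eigenvector $x^0$. All iterates stay in the span of $e_1$ and $e_2$, where the stated bounds are safe.

At a nonzero gradient, scale the box so that $\tau=\norm{\nabla f}_\infty=1$. For both values of $\delta$ we have $n\delta^2\le1$ and $\delta\le1/2$. Hence $\norm u_2^2\le3$ and $\norm u_1\ge1+(n-2)\delta\ge n\delta$. It follows that
\[
w\le3,\qquad v\ge v(u)\ge\frac{n^2\delta^2}3,\qquad h_{\mu/2}\le2\sqrt{\frac2\mu}+\frac{2n\delta^2}\mu .
\]
In case (ii) the last bound is at most $5/\sqrt\mu$. Theorems~\ref{thm:main} and~\ref{thm:acc} now give the upper bounds.

For the unbiased method, let $\xi_k=\ip{x^k,x^0}/\sqrt2$. The conditional mean of $x^{k+1}$ is $x^k-\nabla f(x^k)/v$, so that of $\xi_{k+1}$ is $(1-\mu/v)\xi_k$. Moreover, $\mu/v\le3\mu/(n\delta)^2\le1/2$. Conditional Jensen's inequality gives $\E\xi_{k+1}^2\ge(1-3\mu/(n\delta)^2)^2\,\E\xi_k^2$; iterates with zero gradient have $\xi_k=0$ and do not affect this. Finally, $f(x^k)\ge\frac\mu2\xi_k^2$, with equality for $k=0$. Thus
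\[
\E f(x^k)\ge\Big(1-\frac{3\mu}{n^2\delta^2}\Big)^{2k}f(x^0),
\]
which gives both lower bounds.
\end{proof}

\section{Competitive Ratios}

\subsection{One Sampling for Many Norms}\label{app:norms}

We work with $y=c^2$, $a=\ell^2$ and $b=u^2$. Recall that a symmetric norm is monotone on $\R^n_{\ge0}$, and that $N(y)\le\norm y_1$ when $N(e_1)=1$.

\begin{proof}[Proof of Theorem~\ref{thm:norms}(i)]
If $\tau=0$, take $p^\circ=p^\star$. Then $W_N(p^\star)\le w=\sum_{i:u_i>0}L_i$. Every sampling $q$ has an index with $u_i>0$ and $q_i/L_i\le1/w$. A small multiple of $e_i$ lies in $C$ and shows $W_N(q)\ge w$. So $p^\star$ is optimal for all $N$.

Otherwise scale the box so that $\tau=1$. Then $a_i\le L_i$ for all $i$, and $P(e_{i^\star},c)\ge1$ on $C$.

\emph{The sampling.} Fix $\kappa,\rho\ge2$. Put $\lambda_0=\rho\kappa^2$, $J=\lceil\log_\rho n\rceil$ and $U=\{i:b_i\ge\lambda_0L_i\}$. Let $s\ge0$ be the largest number satisfying the second inequality in
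\begin{equation}\label{eq:s}
\kappa\,L(\{i\in U:b_i>s\})\le s\le\kappa\,L(\{i\in U:b_i\ge s\}).
\end{equation}
It exists because the right side is bounded, nonincreasing and left-continuous in $s$. The first inequality follows by approaching $s$ from above. We have $s>0$ unless $U=\emptyset$. With $s_j=s\rho^{-j}$, partition $U$ into
\[
G_0=\{i\in U:b_i>s\},\quad G_j=\{i\in U:s_j<b_i\le s_{j-1}\}\ \ (1\le j\le J),\quad Z=\{i\in U:b_i\le s_J\}.
\]
Let $p^{(j)}$ be proportional to $L_i$ on $G_j$, or equal to $e_{i^\star}$ if $G_j$ is empty. Define
\[
p^\circ=\frac1\Gamma\bigg[(\lambda_0+\kappa+1)e_{i^\star}+\frac{\kappa+1}{\kappa-1}\sum_{j=0}^Jp^{(j)}\bigg],\qquad
\Gamma=\lambda_0+\kappa+1+\frac{\kappa+1}{\kappa-1}(J+1).
\]
After sorting $b$, this takes linear time to compute.

Fix $N$, a sampling $q$ with $W=W_N(q)<\infty$, and $y=c^2$ with $c\in C$. We show that $N(y)\le\Gamma\,W\,P(p^\circ,c)$. For every $z\in\R^n$ with $0\le z\le b$, the vector $\max\{z,a\}$ is the square of a point of $C$. Monotonicity of $N$ and $a_i\le L_i$ therefore give
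\begin{equation}\label{eq:test}
N(z)\le W\Big(1+\sum_{i:\,z_i>L_i}\frac{q_iz_i}{L_i}\Big).
\end{equation}

\emph{The coordinates in $Z$.} If $U\ne\emptyset$, then by~\eqref{eq:s} some $i\in U$ with $b_i\ge s$ has $q_i/L_i\le\kappa/s$. Applying~\eqref{eq:test} to $se_i$ gives $s\le W(1+\kappa)$. This also holds if $U=\emptyset$. Consequently
\begin{equation}\label{eq:low}
N(y_Z)\le ns_J\le s\le W(1+\kappa).
\end{equation}

\emph{The other coordinates.} Let $M$ be the maximum of $y(G_j)/L(G_j)=P(p^{(j)},c)$ over the nonempty groups, or $0$ if there are none. Put $\lambda=\lambda_0+M/\kappa$ and $z=(y-y_Z)/\lambda$. Then
\begin{equation}\label{eq:mass}
z(G_j)\le\frac M\lambda L(G_j)\le\kappa L(G_j).
\end{equation}
Every $i\in G_j$ has $z_i\le s_j$. For $j=0$ this follows from~\eqref{eq:mass} and~\eqref{eq:s}. For $j\ge1$ it follows from $y_i\le s_{j-1}$ and $\lambda\ge\rho$.

We now move the mass of $z$ to coordinates that $q$ neglects. In each $G_j$, order the indices by increasing $q_i/L_i$. Starting from zero, fill them in this order up to height $s_j$ until the mass $z(G_j)$ is used up. Leave the entries outside the groups unchanged, and call the result $z'$. Then $z'\le b$. The vertices of the polytope $\{\zeta\in[0,s_j]^{G_j}:\zeta(G_j)=z(G_j)\}$ are the permutations of the restriction of $z'$ to $G_j$. Hence $z$ is a convex combination of permutations of $z'$, and $N(z)\le N(z')$.

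Consider a group with $z(G_j)>0$. Let $i'$ be the last index used, and let $F$ be the set of indices before it. Then $|F|s_j<z(G_j)\le\kappa L(G_j)$. For $j=0$, this forces $F=\emptyset$ by~\eqref{eq:s}. For $j\ge1$, every $i\in G_j$ has $L_i\le b_i/\lambda_0\le s_j/\kappa^2$. In both cases $L(F)\le L(G_j)/\kappa$. By the ordering,
\[
q(G_j)\ge\frac{q_{i'}}{L_{i'}}L(G_j\setminus F)\ge\frac{q_{i'}}{L_{i'}}\cdot\frac{\kappa-1}\kappa L(G_j).
\]
Together with~\eqref{eq:mass}, this gives
\[
\sum_{i\in G_j}\frac{q_iz_i'}{L_i}\le\frac{q_{i'}}{L_{i'}}z(G_j)\le\frac\kappa{\kappa-1}\cdot\frac M\lambda\,q(G_j).
\]
Outside $U$ we have $z_i'\le b_i/\lambda_0<L_i$, and on $Z$ we have $z'_i=0$. So~\eqref{eq:test}, applied to $z'$, yields $\lambda N(z)\le W(\lambda+\frac\kappa{\kappa-1}M)$. Adding~\eqref{eq:low} and using $\frac1\kappa+\frac\kappa{\kappa-1}\le\frac{\kappa+1}{\kappa-1}$, we obtain
\[
N(y)\le W\Big(\lambda_0+\kappa+1+\frac{\kappa+1}{\kappa-1}M\Big)\le\Gamma\,W\,P(p^\circ,c).
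\]
Thus $W_N(p^\circ)\le\Gamma W_N^\star$. For large $n$, choose $\kappa=\ln\ln n$ and $\rho=\ln n/\kappa^4$. Then $\lambda_0=\ln n/\kappa^2$ and $\ln\rho=(1-o(1))\ln\ln n$, so $\Gamma=(1+o(1))\ln n/\ln\ln n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}(ii)]
For large $n$, put $m=\lceil\ln\ln n\rceil$, $J=\lfloor\ln n/\ln(m^3\ln n)\rfloor$ and $\rho=m^2J$. Then $(m\rho)^J\le n$. For $1\le j\le J$ define
\[
n_j=m^j\rho^{J-1},\qquad t_j=\rho^{J+1-j},\qquad k_j=(m\rho)^{j-1}\le n_j,
\]
and let $t_{J+1}=1$. Note that $k_jt_{j+1}=n_j/m$ and $k_jt_j=mJn_j$.

Set $a_1=b_1=1$. Among the other coordinates, choose disjoint blocks $I_j$ of sizes $n_j$. They fit because $1+\sum_jn_j\le(m\rho)^J$. Put $a_i=0$ and $b_i=t_j$ on $I_j$, and $a_i=b_i=0$ on all remaining coordinates. Let $N_j$ be the sum of the $k_j$ largest absolute entries.

Fix $j$ and let $I=I_1\cup\dots\cup I_j$. For $a\le y\le b$, all entries outside $I$ are at most $t_{j+1}$, so $N_j(y)\le y(I)+k_jt_{j+1}y_1$. The sampling with weight $1$ on each index of $I$ and weight $k_jt_{j+1}$ on index $1$, normalized, therefore shows
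\[
W_{N_j}^\star\le|I|+\frac{n_j}m\le\frac{m+1}{m-1}\,n_j .
\]

Now let $p$ be any sampling, and choose $j$ with $p(I_j)\le1/J$. Let $y=c^2$ equal $1$ at index $1$, equal $t_j$ on the $k_j$ least likely indices of $I_j$, and vanish elsewhere. Then $N_j(y)\ge k_jt_j=mJn_j$ and $P(p,c)\le1+k_jt_j/(Jn_j)=1+m$. Hence
\[
\frac{W_{N_j}(p)}{W_{N_j}^\star}\ge J\,\frac{m(m-1)}{(m+1)^2}=(1-o(1))\frac{\ln n}{\ln\ln n}.\qedhere
\]
\end{proof}

\subsection{Rank-Based Sampling}\label{app:rank}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
(i) Suppose that $i<j$ and $q_i<q_j$. Let $q'$ be $q$ with these two entries exchanged, and let $c\in C$. If $c_i\ge c_j$, then $P(q',c)\ge P(q,c)$ and $V(q',c)\le V(q,c)$. If $c_i<c_j$, exchanging these two entries of $c$ gives a vector $c'$ that lies in $C$, because $\ell=0$ and $u_i\ge u_j$. In that case $P(q',c)=P(q,c')$, $V(q',c)=V(q,c')$ and $B(c)=B(c')$. So $q'$ inherits either hypothesis from $q$.

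After finitely many exchanges, $q$ is nonincreasing. Then $q_i\le1/i=H_np_i^{\rm rk}$, an inequality familiar from universal coding~\cite{Elias}. Both implications follow.

Now let the $u_i$ be finite, positive and distinct, and let $q$ be uniform on $\{1,\dots,j\}$. The permutations of $u_je_j$ that lie in $C$ are the vectors $u_je_i$ with $i\le j$. The first hypothesis therefore holds with $B=u_j^2/j$ on the permutations of $u_je_j$ and $B=0$ elsewhere. The second holds with $B=ju_j^2$ on these permutations and $B=\infty$ elsewhere. A sampling $p$ that satisfies either implication with factor $\Gamma$ must thus have $p_j\ge1/(j\Gamma)$ for every $j$. Summing gives $\Gamma\ge H_n$, and equality forces $p=p^{\rm rk}$.

(ii) Suppose that $V(q,c)\le W\norm c^2$ on $C$. For $0\le z\le u$ we have $\max\{z,\ell\}\in C$, so
\[
V(q,z)\le V(q,\max\{z,\ell\})\le W(\norm z+\norm\ell)^2=:B(z).
\]
Apply (i) to the box $\{0\le z\le u\}$. For $c\in C$ we have $\norm\ell\le\norm c$, and hence $V(p^{\rm rk},c)\le H_nB(c)\le4H_nW\norm c^2$.
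\end{proof}

\end{document}
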